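# A Short Proof of the Fixed Charge Cover Inequality for Piecewise Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vielma, Keha and Nemhauser introduced a fixed charge cover inequality for the SOS2 formulation of lower semicontinuous piecewise linear optimization with nonnegative constraint coefficients. They established its validity by sequential lifting. We give a direct proof of a few lines, which uses only the definition of the feasible set and does not need one of their hypotheses. We also recover the fact that the lifting coefficients are best possible and independent of the lifting order. Finally, we extend the argument to knapsack inequalities with nonnegative coefficients that involve only the variables of the cover.

*Key words:* Piecewise Linear Optimization, Fixed Charges, SOS2, Cover Inequalities

## 1 Introduction

This note concerns valid inequalities for a demand constraint

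$$\sum_{j\in N}x_j\ge b,$$

where $N=\{1,\dots,n\}$ and each $x_j$ is a bounded nonnegative variable whose cost is piecewise linear, lower semicontinuous and may jump at $0$. Such constraints occur in transportation problems with fixed charges.

Keha, de Farias and Nemhauser [2] developed lifted convexity and cover inequalities for the *SOS2* model of continuous costs. Vielma, Keha and Nemhauser [5] carried them over to lower semicontinuous costs and added two inequalities that use the fixed charge. Further inequalities for the piecewise linear knapsack polytope were given by Zhao and de Farias [8].

The first fixed charge inequality of [5] follows by substitution from the flow cover inequality [4]. The second, Theorem 2 of [5], is the main theorem of that paper. Its proof uses a description of the extreme points and the lifting formula of [7], solves two minimization problems for each coefficient, and then shows by induction that different *SOS2* sets can be lifted independently. We know of no other published proof, although we have not been able to compare with the full text of [8].

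Our aim is to prove this theorem without any of these steps. We write the inequality as a sum of nonnegative terms that must be at least $1$, so that at a violating point every term is less than $1$. This is the familiar reasoning behind the knapsack cover inequalities of Wolsey [6] and Carr et al. [1]. What makes it work here is that a term less than $1$ confines its *SOS2* set to a range in which that term controls $x_j$ linearly.

Section 2 fixes the model and Section 3 contains the proof. Section 4, which the proof does not use, treats the strength of the coefficients and two related inequalities.

## 2 *SOS2* model with a fixed charge jump

We use the notation of [5]. For each $j\in N$ we are given breakpoints

$$0=a_j^0\le a_j^1\le\dots\le a_j^T,$$

where repeated values are allowed in order to represent discontinuities. The vector of variables $\Lambda=(\lambda,(\underline\lambda_j^0,\overline\lambda_j^0)_{j\in N})$ satisfies, for every $j\in N$,

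$$\sum_{k=0}^T\lambda_j^k=1,\qquad \lambda_j^k\ge0\quad\forall\,k\in\{0,\dots,T\},\tag{1}$$

$$(\lambda_j^k)_{k=0}^T\text{ is }SOS2,\tag{2}$$

$$\underline\lambda_j^0+\overline\lambda_j^0=\lambda_j^0,\qquad \underline\lambda_j^0\in\{0,1\},\qquad \overline\lambda_j^0\ge0.\tag{3}$$

Condition (2) means that $\lambda_j^k$ and $\lambda_j^l$ cannot both be positive when $|k-l|\ge2$. We write

$$x_j=\sum_{k=0}^Ta_j^k\lambda_j^k,\qquad y_j=1-\underline\lambda_j^0\in\{0,1\},$$

and define

$$S^{\ge}=\Big\{\Lambda:\ \Lambda\text{ satisfies (1)–(3) and }\sum_{j\in N}x_j\ge b\Big\}.$$

By (1) and (3), $y_j=0$ implies $\lambda_j^0=1$ and hence $x_j=0$.

## 3 The Fixed Charge Cover Inequality

**Theorem 1** *Let $C\subseteq N$ and let $k_i\in\{0,\dots,T-1\}$ for $i\in N\setminus C$. Suppose that*

$$\rho:=b-\sum_{i\in N\setminus C}a_i^{k_i}>0,\tag{4}$$

$$\delta_i:=a_i^{k_i+1}-a_i^{k_i}\ge\rho\qquad\forall\,i\in N\setminus C.\tag{5}$$

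*Then*

$$\sum_{j\in C}\underline\lambda_j^0-\sum_{i\in N\setminus C}\left[\frac{\delta_i}{\rho}\lambda_i^{k_i+1}+\sum_{k=k_i+2}^T\lambda_i^k\right]\le|C|-1\tag{6}$$

*is valid for $\operatorname{conv}(S^{\ge})$.*

**PROOF.** Let $t_i\ge0$ denote the bracket in (6), so that (6) reads

$$\sum_{j\in C}y_j+\sum_{i\in N\setminus C}t_i\ge1.\tag{7}$$

By linearity it suffices to check (7) on $S^{\ge}$. Suppose that $\Lambda\in S^{\ge}$ violates it. Then every term on the left is less than $1$.

For $j\in C$ this gives $y_j=0$, so $x_j=0$.

For $i\in N\setminus C$, (5) gives $\sum_{k>k_i}\lambda_i^k\le t_i<1$. Thus $\lambda_i^k>0$ for some $k\le k_i$, and *SOS2* forces $\lambda_i^k=0$ for all $k\ge k_i+2$. Hence

$$x_i\le a_i^{k_i}(1-\lambda_i^{k_i+1})+a_i^{k_i+1}\lambda_i^{k_i+1}=a_i^{k_i}+\rho\,t_i.\tag{8}$$

Summing, and using (4) and $\sum_{i\in N\setminus C} t_i<1$, we get

$$\sum_{j\in N}x_j\le b-\rho+\rho\sum_{i\in N\setminus C}t_i<b,$$

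which contradicts $\Lambda\in S^{\ge}$. ∎

Theorem 1 contains Theorem 2 of [5]. Inequality (6) is inequality (40) there, (4) is condition (37), and (5) is a rearrangement of condition (39). The remaining assumptions of [5] are $k_i\ge1$ and condition (38), which says that $a_j^T\ge\rho$ for $j\in C$. Neither was needed.

One may also allow $k_i=T$, by omitting (5) for that index and setting $t_i=0$. The bound $x_i\le a_i^{k_i}+\rho t_i$ is then automatic.

## 4 Strength and Related Inequalities

### 4.1 Maximality of the Coefficients

The lifting argument of [5] shows, besides validity, that the coefficients of the lifted variables cannot be improved. One feasible point per coefficient is enough to recover this.

**Proposition 1** *Under the hypotheses of Theorem 1, the inequality*

$$\sum_{j\in C}y_j+\sum_{i\in N\setminus C}\sum_{k=k_i+1}^Tw_i^k\lambda_i^k\ge1\tag{9}$$

*is valid for $\operatorname{conv}(S^{\ge})$ if and only if, for every $i\in N\setminus C$, we have $w_i^{k_i+1}\ge\delta_i/\rho$ and $w_i^k\ge1$ for $k\ge k_i+2$.*

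**PROOF.** Sufficiency follows from (7) and $\lambda\ge0$.

For necessity fix $i\in N\setminus C$. Set $\underline\lambda_j^0=\lambda_j^0=1$ for $j\in C$ and $\lambda_j^{k_j}=1$ for $j\in N\setminus(C\cup\{i\})$. For the index $i$ take either

$$\big(\lambda_i^{k_i},\lambda_i^{k_i+1}\big)=\Big(1-\frac{\rho}{\delta_i},\ \frac{\rho}{\delta_i}\Big)\qquad\text{or}\qquad\lambda_i^k=1\ \text{ for one }k\ge k_i+2.$$

Put $\overline\lambda_j^0=\lambda_j^0$ for $j\notin C$ and let all other variables be zero. By (4) and (5), each choice satisfies (1)–(3) and $x_i\ge a_i^{k_i}+\rho$, so it is a point of $S^{\ge}$. At these points (9) reads $w_i^{k_i+1}\rho/\delta_i\ge1$ and $w_i^k\ge1$, respectively. ∎

At each of these points exactly one of the lifted variables $\lambda_j^k$, with $j\notin C$ and $k>k_j$, is positive. The point therefore remains feasible when any of the other lifted variables are fixed at zero. It follows that maximal sequential lifting of $\sum_{j\in C}y_j\ge1$ with respect to these variables yields (6) in every order.

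### 4.2 Other Knapsack Inequalities

It is remarked in [5] that the lifting problems become much harder if one starts from a different knapsack inequality. When that inequality involves only the variables of $C$, the direct proof needs just a change of constant. The new constant $\sigma$ is the ratio that arises in lifting a single continuous variable into a knapsack inequality, as in Marchand and Wolsey [3].

**Theorem 2** *Assume the hypotheses of Theorem 1. Let $\pi\in\mathbb R_+^C$ be such that $\pi y:=\sum_{j\in C}\pi_jy_j\ge1$ for every $y\in\{0,1\}^C$ with $\sum_{j\in C}a_j^Ty_j\ge\rho$, and let*

$$\sigma=\min\left\{\frac{\rho-\sum_{j\in C}a_j^Ty_j}{1-\pi y}\ :\ y\in\{0,1\}^C,\ \pi y<1\right\}.\tag{10}$$

*Then $0<\sigma\le\rho$, and*

$$\pi y+\sum_{i\in N\setminus C}\sum_{k=k_i+1}^Tw_i^k\lambda_i^k\ge1\tag{11}$$

*is valid for $\operatorname{conv}(S^{\ge})$ if and only if, for every $i\in N\setminus C$, we have $w_i^{k_i+1}\ge\delta_i/\sigma$ and $w_i^k\ge1$ for $k\ge k_i+2$.*

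**PROOF.** Every ratio in (10) is positive by the assumption on $\pi$, and $y=0$ gives the ratio $\rho$. So $0<\sigma\le\rho\le\delta_i$.

For sufficiency, define $t_i$ as before with $\sigma$ in place of $\rho$. Suppose that $\Lambda\in S^{\ge}$ has $\pi y+\sum_{i\in N\setminus C}t_i<1$. Then each $t_i<1$, and the argument for (8) gives $x_i\le a_i^{k_i}+\sigma t_i$. Also $\pi y<1$, so (10) gives

$$\sum_{j\in C}x_j\le\sum_{j\in C}a_j^Ty_j\le\rho-\sigma(1-\pi y).$$

Adding these bounds we reach the contradiction

$$\sum_{j\in N}x_j\le b-\sigma\Big(1-\pi y-\sum_{i\in N\setminus C}t_i\Big)<b.$$

For necessity, the second type of point in the proof of Proposition 1 gives $w_i^k\ge1$ for $k\ge k_i+2$. Now let $y^*$ attain the minimum in (10) and let $r=\rho-\sum_{j\in C}a_j^Ty_j^*\in(0,\rho]$. In the first type of point, replace $\rho/\delta_i$ by $r/\delta_i$. For each $j\in C$ with $y_j^*=1$, also reset $\underline\lambda_j^0=\lambda_j^0=0$ and $\lambda_j^T=1$. The resulting point satisfies (1)–(3) and $\sum_{j\in N}x_j=b$. At this point (11) gives $w_i^{k_i+1}r/\delta_i\ge1-\pi y^*=r/\sigma$, as required. ∎

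In general, finding $\sigma$ requires solving a 0-1 problem, but any positive lower bound on it gives a valid inequality. For the knapsack cover coefficients $\pi_j=\min\{1,a_j^T/\rho\}$ of [1,6], every ratio in (10) equals $\rho$. Thus, with $t_i$ as in Theorem 1,

$$\sum_{j\in C}\min\{1,a_j^T/\rho\}\,y_j+\sum_{i\in N\setminus C}t_i\ge1$$

is valid. This inequality implies (7), and its coefficients agree with those of (7) exactly when condition (38) of [5] holds.

### 4.3 The Flow Cover Inequality

For completeness we verify the other fixed charge inequality, Theorem 1 of [5]. The argument is the standard one for the flow cover inequalities of [4], and we claim no novelty for it.

**Proposition 2** *Let $C\subseteq N$ and $k_j\in\{1,\dots,T\}$ for $j\in C$ satisfy $\sum_{j\in C}a_j^{k_j}=b+\Delta$ with $\Delta>0$. Put $z_j=\sum_{k=0}^T\min\{a_j^k,a_j^{k_j}\}\lambda_j^k$. Then*

$$\sum_{j\in C}\Big[z_j+(a_j^{k_j}-\Delta)^+\underline\lambda_j^0\Big]\le b\tag{12}$$

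*is valid for the convex hull of the points that satisfy (1)–(3) and $\sum_{j\in N}x_j\le b$.*

**PROOF.** Take such a point and let $D=\{j\in C:\underline\lambda_j^0=1,\ a_j^{k_j}>\Delta\}$. If $D$ is empty, the left side of (12) is $\sum_{j\in C}z_j\le\sum_{j\in N}x_j\le b$. Otherwise, the bracket equals $a_j^{k_j}-\Delta$ for $j\in D$ and is at most $a_j^{k_j}$ for $j\in C\setminus D$. The left side is then at most $b+\Delta-|D|\Delta\le b$. ∎

## 5 Conclusions

The fixed charge cover inequality of [5] follows from one use of the *SOS2* condition for each index outside the cover, followed by a summation. Explicit feasible points show that its lifted coefficients are best possible. The same reasoning lifts any valid knapsack inequality $\pi y\ge1$ with $\pi\ge0$ supported on $C$. We have not addressed the lifting of the binary variables outside $C$, a question also raised in [5].
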